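# A Trichotomy for the Identification Capacity Under Effective Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification capacity of discrete memoryless wiretap channels is studied under semantic effective secrecy with an i.i.d. default distribution. Three regimes are found, according to the slope $\kappa$ with which the secrecy rate grows when the eavesdropper's output may deviate from the default. If $\kappa=\infty$, the capacity equals the known prefix-channel expression. This covers all channels with positive effective secrecy capacity, and some for which it is zero. If $\kappa=0$, the capacity is zero. If $0<\kappa<\infty$, it equals a Gács–Körner common information, provided that the zero pattern of one of the two marginal channels satisfies a connectivity condition. Without that condition, bounds are given. The capacity is thereby determined for all channels with at most three inputs. An example shows that the earlier formula for more capable channels can fail when $\kappa$ is finite.

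## I. Introduction

In identification (ID), the receiver Bob only has to decide whether one message of his choice was sent by Alice. With randomized encoding, the number of messages grows doubly exponentially in the block length, at the rate of the Shannon capacity [1], [3]. A typical code sends a long random index and a short tag that depends on the index and the message [2]. Under a secrecy constraint, only the tag needs protection. The secret ID capacity therefore equals the Shannon capacity if the secrecy capacity is positive, and it is zero otherwise [4].

Effective secrecy [5] also requires the output of the eavesdropper, Willie, to resemble a default distribution. Ibrahim, Ferrara and Deppe [6] gave an achievable ID rate in this setting. Rosenberger et al. [7] improved it with a prefix channel, proved an upper bound, and conjectured that the prefix-channel rate is the capacity. The gap remains in the extended version [8] and in the survey [9].

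Here we show that the answer depends on effects of order $\sqrt n$. Suppose that the effective secrecy capacity for transmission is zero. Alice may still use about $\sqrt n$ symbols that are incompatible with the default distribution, as in covert communication [10], [11]. We prove that the resulting secrecy surplus is bounded, of order $\sqrt n$, or at least of order $\sqrt n\log n$. In the first case, the ID capacity is zero. In the third, the surplus absorbs the fluctuations of the channel noise, and the prefix-channel rate is achievable. We match this rate by a converse that holds for every channel. In the second case, the surplus suffices for the tag but not for the fluctuations. Under a condition on the zero pattern of either marginal channel, the capacity is then the entropy of the part of the input that Bob receives without noise.

Section II fixes the model, and Section III states the results. Section IV gives an example of each regime. Section V develops the general converse, which is used in Section VI to prove the main theorem. Section VII describes the case that remains open.

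## II. Preliminaries

Logarithms are natural. The letters $C$ and $a$ denote large and small positive constants, which do not depend on $n$ and may change between lines. The block length $n$ is always sufficiently large. We write $Y_{-i}$ for a word without its $i$-th letter, and $\imath(U;Y)$ for the information density.

### A. Channels

A discrete memoryless wiretap channel (DMWC) has finite alphabets and marginal channels $W$ to Bob and $V$ to Willie. An input law $\nu$ has the outputs $\nu W$ and $\nu V$. Auxiliary variables satisfy $U-X-YZ$. By the support lemma [12], $|\mathcal U|\le|\mathcal X|+1$ suffices in the maxima below.

Let $Q_Z$ be the default distribution. An input with $V(\cdot|x)\not\ll Q_Z$ causes infinite divergence, so we delete such inputs and assume $Q_Z>0$. Put
$$\mathcal P_0=\{P:PV=Q_Z\},\qquad \mathcal X_0=\bigcup_{P\in\mathcal P_0}\operatorname{supp}P,\qquad c(\nu)=\nu(\mathcal X\setminus\mathcal X_0).$$
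We assume $\mathcal P_0\neq\emptyset$, since otherwise no long codes exist. Hoffman's error bound for linear systems [13] gives
$$c(\nu)\le \operatorname{dist}_1(\nu,\mathcal P_0)\le C\|\nu V-Q_Z\|_1. \tag{1}$$

### B. Identification codes and effective secrecy

An $(M,n|\lambda_1,\lambda_2,\delta)$ effectively secret ID (ESID) code consists of laws $E_m$ on $\mathcal X^n$ and sets $\mathcal D_m\subseteq\mathcal Y^n$, $m\le M$, such that for all $m\ne m'$,
$$E_mW^n(\mathcal D_m)\ge1-\lambda_1,\qquad E_mW^n(\mathcal D_{m'})\le\lambda_2,\qquad D(E_mV^n\|Q_Z^n)\le\delta .$$
Its rate is $\frac1n\log\log M$. The capacity $\mathsf C_{\rm ESID}$ is the supremum of the rates achievable for all $\lambda_1,\lambda_2,\delta>0$ and all large $n$. It is zero if no positive rate is achievable.

The average letter distribution $\bar P$ of any $E_m$ satisfies $nD(\bar PV\|Q_Z)\le\delta$. By Pinsker's inequality and (1),
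$$\operatorname{dist}_1(\bar P,\mathcal P_0)\le C\sqrt{\delta/n},\qquad c(E_m):=\sum_i c(P_{X_i})\le C\sqrt{n\delta}. \tag{2}$$

### C. Overlaps

The *overlap* of two laws is $\sum_y\min\{P(y),G(y)\}$. The outputs of an ID code have pairwise overlaps at most $\lambda_1+\lambda_2$. A family $\mathcal G$ *$\eta$-covers* $P$ if some member has overlap at least $\eta$ with $P$. We use three elementary facts.

**(F1)** A family $\mathcal G$ can $\eta$-cover at most $2|\mathcal G|/\eta^2$ laws whose pairwise overlaps are at most $\eta^2/2$. Indeed, if $G$ covers $N$ of them and $g_m=\min\{P_m/G,1\}$, then $(N\eta)^2\le\mathbb E_G(\sum_m g_m)^2\le N+N^2\eta^2/2$.

**(F2)** The laws $P$ for which $\sqrt P$ has a projection of norm at least $\eta$ on a given $d$-dimensional subspace are $\eta^2/8$-covered by $3^d$ laws. To see this, take the squares of the vectors in a $1$-net of its unit sphere, and use $(\sum\sqrt{PG})^2\le2\sum\min\{P,G\}$. In particular, $3^{|\Omega|}$ laws $\frac18$-cover all laws on a set $\Omega$.

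**(F3)** If words $Y,Y'$ of length at most $n$ can be coupled, given $T$, at expected Hamming distance at most $\alpha n$, then $|I(T;Y)-I(T;Y')|\le C\sqrt\alpha\,n$. This follows from Fano's inequality.

## III. Results

Let
$$\mathsf C^*=\max\{I(U;Y):P_X\in\mathcal P_0,\ I(U;Y)\ge I(U;Z)\}.$$
In [7], $\mathsf C^*$ is stated as a lower bound on $\mathsf C_{\rm ESID}$, and the maximum of $I(X;Y)$ under the same constraints as an upper bound. For more capable channels, the capacity is stated there to be $\max_{P_X\in\mathcal P_0}I(X;Y)$.

Define the *secrecy surplus* and its slope by
$$S(t)=\max\{I(U;Y)-I(U;Z):\|P_Z-Q_Z\|_1\le t\},\qquad \kappa=\limsup_{t\downarrow0}\frac{S(t)}t .$$
Here $S(0)$ is the effective secrecy capacity for transmission [5]. If $S(0)>0$, then $\kappa=\infty$.

If $\kappa<\infty$, Lemma 8 shows that all $P\in\mathcal P_0$ have the same output $Q_Y=PW$, and that $Q_Y$ is positive on every reachable output. We then delete the unreachable outputs and put
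$$f(\nu)=D(\nu W\|Q_Y)-D(\nu V\|Q_Z),\qquad \mathcal X_y=\{x\in\mathcal X_0:W(y|x)>0\}.$$
The *components* of $W$ are those of the graph that joins $y$ and $y'$ when $\mathcal X_y\cap\mathcal X_{y'}\ne\emptyset$. Let $K$ be the component of $Y\sim Q_Y$, so that $H(K)$ is the Gács–Körner common information [14] of input and output.

We call $W$ *linked* if the same components result from joining $y$ and $y'$ only when one of $\mathcal X_y,\mathcal X_{y'}$ contains the other. The same definitions apply to $V$. A channel is linked whenever each component has an output that all its inputs in $\mathcal X_0$ can produce. Strictly positive, erasure and deterministic channels are examples.

Finally, call $U$ *flat* if $P_X\in\mathcal P_0$ and both $\imath(U;Y)$ and $\imath(U;Z)$ equal the same function of $U$ almost surely. Let $\mathsf C_{\rm flat}$ be the supremum of $I(U;Y)$ over flat $U$.

**Theorem 1.** *For every DMWC and every $Q_Z$ with $\mathcal P_0\neq\emptyset$, the following hold.*

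1. *If $\kappa=\infty$, then $\mathsf C_{\rm ESID}=\mathsf C^*$.*
2. *If $0<\kappa<\infty$, then $H(K)\le\mathsf C_{\rm flat}\le\mathsf C_{\rm ESID}\le\mathsf C^*$. If moreover $W$ or $V$ is linked, then*
$$\mathsf C_{\rm ESID}=H(K).$$
3. *If $\kappa=0$, then $\mathsf C_{\rm ESID}=0$.*

The proof is given in Section VI.

**Corollary 2.** *Theorem 1 determines the capacity whenever $|\mathcal X|\le3$. For any input alphabet, if some output of $W$ or of $V$ can be produced by every input, then the capacity is $\mathsf C^*$ for $\kappa=\infty$ and zero otherwise.*

*Proof.* Only case 2 needs attention. There $\mathcal X_0\ne\mathcal X$, by Lemma 8. So $|\mathcal X|\le3$ gives $|\mathcal X_0|\le2$, and intersecting subsets of $\mathcal X_0$ are nested. A channel with an output common to all inputs is linked. In that case $K$ is constant, because it is a function of each of $X$, $Y$ and $Z$ (Section VI-B). ∎

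## IV. Example: One additional input symbol

In this section, rates are in bits. Let $\mathcal X=\{0,1\}^2\cup\{*\}$. On input $(x_1,x_2)$, each receiver obtains $x_1$ exactly and $x_2$ through an erasure channel with erasure probability $3/4$. On input $*$, Willie obtains a uniform bit and an erasure.

Let $Q_Z$ be the output of the uniform law on $\{0,1\}^2$, which is then the only member of $\mathcal P_0$. Whatever Bob obtains on input $*$, both bounds of [7] equal $\mathsf C^*=5/4$. The following three choices all give more capable channels.

| Bob's output on input $*$ | Slope | $\mathsf C_{\rm ESID}$ |
|---|---|---|
| a uniform bit and an erasure | $\kappa=0$ | $0$ |
| two uniform bits | $0<\kappa<\infty$ | $1$ |
| a new symbol | $\kappa=\infty$ | $5/4$ |

In the first row, $W=V$. In the third, $V$ is degraded from $W$, and $\kappa=\infty$ by Lemma 8.

In the second row, $W$ is linked, $K$ is the first bit, and $f(*)=\log 3>0$. To bound the slope, note that $f(\nu)=H(\nu V)-H(\nu W)+O(c(\nu))$. The first output symbol has the same law for both receivers. Given this symbol, let $\alpha$ be the probability of $*$, so that $\mathbb E\alpha=c(\nu)$. The entropy of Willie's second symbol exceeds that of Bob's by at most
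$$H_2\big(\tfrac14(1-\alpha)\big)-H_2\big(\tfrac34(1-\alpha)\big)\le C\alpha ,$$
where $H_2$ is the binary entropy. Thus $f\le Cc$, and $0<\kappa<\infty$ by Lemma 8.

To see that this channel is more capable, let $T$ indicate $X=*$. Then $I(X;Y|T)=I(X;Z|T)$. When $T=0$, Willie learns this with probability $1/4$, from an unerased symbol. Otherwise his only evidence about $T$ is the first bit. Bob learns it with probability $3/4$, from an erasure, and otherwise has at least the first bit. Hence $I(T;Y)\ge I(T;Z)$.

So the lower bound and the more capable formula, as stated in [7], need a further hypothesis such as $\kappa=\infty$.

Linkedness cannot be dropped from Theorem 1. Add to the second row a parallel ternary noisy typewriter, the same for both receivers, with uniform default output. By the telescoping identity (12) below, the slope stays finite and positive. The common information is still $1$, but $\mathsf C_{\rm flat}\ge1+\log\frac32$.

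## V. Auxiliary identification converse

**Proposition 3.** *For every DMWC, $\mathsf C_{\rm ESID}\le\mathsf C^*$.*

We attach a potential $\Psi$ to input laws. By induction on the length, we show that outputs of potential at most $\beta$ are covered by about $\exp(e^\beta)$ laws. The proof draws on resolvability [3], decompositions into concentrated measures [15], the revealing of random coordinates [16], and the relation between small eigenvalues and small non-expanding sets [17]. For the standard concentration inequalities, see [18].

### A. A potential

Fix $\varepsilon>0$. By time sharing and Lagrange duality, there is $\mu\ge0$ with
$$(1+\mu)I(U;Y)-\mu I(U;Z)\le\mathsf C^*+\varepsilon\quad\text{whenever }P_X\in\mathcal P_0. \tag{3}$$
Let $\gamma>0$ be small. In this section, $C$ may depend on $\mu$ but not on $\gamma$. We write $\omega$ for positive quantities that do not depend on $n$ and tend to zero with $\gamma$. Words have any length $l\le n$, which we omit from the notation.

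Let $A,A'$ be conditionally independent observations of $X$ that reveal each letter with probability $\gamma$ and erase it otherwise. Put $\tilde Y=(Y,A)$, and call this channel $\tilde W$. The *output* of an input law now means the law of $\tilde Y$.

For single letters, let $F(\nu)=(1+\mu)H(\nu\tilde W)-\mu H(\nu V)$. On $\mathcal P_0$, the function $F$ is concave, and by (3) it exceeds its lower convex envelope by at most $\mathsf C^*+\varepsilon+\omega$. By separation, there is an affine function $\ell$ with
$$\ell\le F\ \text{ everywhere},\qquad F-\ell\le\mathsf C^*+2\varepsilon+\omega\ \text{ on }\mathcal P_0. \tag{4}$$
For a law $E$ on words, define
$$\Phi(E)=(1+\mu)H(\tilde Y)-\mu H(Z)-\sum_i\ell(P_{X_i}),\qquad \sigma(E)=I(A;A'|Y),$$
$$\Psi(E)=(1+\gamma)\Phi(E)+\gamma^{-5/4}\sigma(E).$$
If $E$ is a finite mixture of laws $E_T$, then
$$\mathbb E\,\Phi(E_T)=\Phi(E)-(1+\mu)I(T;\tilde Y)+\mu I(T;Z). \tag{5}$$
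Put $\theta=\gamma/(4\mu+2\gamma^{-5/4})$. Call $E$ *contracting* if $D(\nu\tilde W^l\|E\tilde W^l)\le(1-\theta)D(\nu\|E)$ for all $\nu\ll E$.

**Lemma 4.**

1. *We have $\Phi\ge0$. Conditioning on $\tilde Y_l$ and deleting position $l$ does not increase the mean of $\Psi$.*
2. *Every $E$ is a finite mixture of contracting laws with $\mathbb E\Psi(E_T)+I(T;\tilde Y)\le\Psi(E)$.*
3. *The output $P$ of a contracting law can be coupled with any $P'$ at expected Hamming distance at most $\sqrt{nD(P'\|P)/\theta}$.*

*Proof.* 1) With $U=Z^{l-1}$, the mean of $\Phi$ decreases by
$$H(\tilde Y_l)+\mu H(\tilde Y_l|U)-\mu H(Z_l|U)-\ell(P_{X_l})\ge\mathbb E\,(F-\ell)(P_{X_l|U})\ge0 .$$
Iterating down to the empty word gives $\Phi\ge0$. The new mean of $\sigma$ is $I(A^{l-1};A'^{\,l-1}|Y^l,A_l)\le\sigma(E)$.

2) Let $\Theta(\nu)=(1-\theta)H(\nu)-H(\nu\tilde W^l)$. Choose a mixture that attains the upper concave envelope of $\Theta$ at $E$. Then $I(T;\tilde Y)\ge(1-\theta)I(T;X)$, so $I(T;X|\tilde Y)\le2\theta I(T;\tilde Y)$.

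A supporting hyperplane of the envelope touches $\Theta$ at every $E_t$. Hence, on laws $\nu\ll E_t$, the function $\Theta$ lies below its tangent at $E_t$. This says exactly that $E_t$ is contracting.

By the chain rule, $\mathbb E\sigma(E_T)\le\sigma(E)+I(T;X|\tilde Y)$. Also, $I(T;Z)\le I(T;\tilde Y)+I(T;X|\tilde Y)$. So (5) gives
$$\mathbb E\Psi(E_T)+I(T;\tilde Y)\le\Psi(E)-\gamma I(T;\tilde Y)+(2\mu+\gamma^{-5/4})I(T;X|\tilde Y)\le\Psi(E).$$

3) We use Herbst's argument. Let $\varphi$ be $1$-Lipschitz, and put $\bar\varphi(x)=\mathbb E[\varphi(\tilde Y)|x]$, $L(s)=\log\mathbb E e^{s\bar\varphi(X)}$ and $\nu_s\propto e^{s\bar\varphi}E$. The bounded differences inequality gives $\log\mathbb E_Pe^{s\varphi}\le L(s)+s^2n/8$. By the variational formula for divergence,
$$D(\nu_s\tilde W^l\|P)\ge sL'(s)-L(s)-s^2n/8=D(\nu_s\|E)-s^2n/8 .$$
Contraction yields $sL'-L\le s^2n/(8\theta)$. Integrating, we get $\log\mathbb E_Pe^{s(\varphi-\mathbb E_P\varphi)}\le s^2n/(4\theta)$. The variational formula and Kantorovich duality now give the claim. ∎

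### B. Covering lemmas

The first lemma is a form of soft covering.

**Lemma 5.** *Fix $\eta,\zeta>0$, and let $0\le\beta\le Cn$. For $r=0,\zeta n,2\zeta n,\dots$, let $\mathcal G_r$ be a nonempty family of at most $\exp(e^r)$ laws. Consider the finite mixtures $P=\sum_t\pi_tP_t$ for which there are $G_t\in\mathcal G_{r_t}$ and laws $P'_t\le\min\{P_t,G_t\}/\eta$ with*
$$\mathbb E\,r_T+I(T;Y')\le\beta,\qquad T\sim\pi,\ Y'\sim P'_T .$$
*These mixtures are $\eta'$-covered by $\exp(e^{\beta+3\zeta n})$ laws, where $\eta'>0$ depends only on $\eta$, $\zeta$ and $C$.*

*Proof.* The negative part of an information density has mean at most $1$. By Markov's inequality and the pigeonhole principle, there is $r\le\beta+\zeta n$ such that the event
$$\{r_T=r,\ \imath(T;Y')\le\beta+\zeta n-r\}$$
has probability at least some $p=p(\zeta,C)>0$. Let $p_t$ be the restriction of $P'_t$ to this event, and put $\bar p=\sum_t\pi_tp_t$.

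Draw $N=\lceil e^{\beta+2\zeta n-r}\rceil$ independent indices from $\pi$, and let $\hat p$ be the average of their $p_t$. Then $\operatorname{Var}\hat p(y)\le e^{-\zeta n}P_{Y'}(y)^2$, so some draw has $\|\hat p-\bar p\|_1\le e^{-\zeta n/2}$. Let $G$ be the average of the corresponding $G_t$, using any member of $\mathcal G_r$ when $r_t\ne r$.

Since $G\ge\eta\hat p$ and $P\ge\eta\bar p$, the overlap of $P$ and $G$ is at least $\eta p/2$. There are at most $\sum_r\exp(Ne^r)\le\exp(e^{\beta+3\zeta n})$ such laws $G$. ∎

The next lemma splits a law into pieces with few small eigenvalues. We use hypercontractivity [19, Theorem 3.5]. If a reversible chain with Dirichlet form $\mathcal E$ satisfies $\operatorname{Ent}(\varphi^2)\le\Lambda\mathcal E(\varphi)$ for all $\varphi$, then its semigroup at time $s$ is a contraction from $L^2$ to $L^q$ whenever $q-1\le e^{4s/\Lambda}$.

**Lemma 6.** *Let $G$ be a positive law on $\Omega$, with $\log|\Omega|\le Cn$. Let $\mathcal E(u)=\sum_{y,y'} w(y,y')(u(y)-u(y'))^2$ with symmetric $w\ge0$, and let $0<\alpha\le1/16$. There is a finite-valued $T$, with $u_t(y)^2=\Pr(T=t|y)$ and conditional laws $G_t$, and there are subspaces $\mathcal L_t\subseteq L^2(G_t)$, such that*
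$$\sum_t\mathcal E(u_t)\le C\sqrt\alpha\,n,\qquad \log\dim\mathcal L_t\le C\alpha^{1/4}\log(1/\alpha)\,n,$$
$$\mathbb E\operatorname{dist}^2_{L^2(G_T)}(\psi,\mathcal L_T)\le\frac{\mathcal E(\psi)}{\alpha^{3/4}n}\quad\text{for all }\psi .$$

*Proof.* Put $\Lambda=\alpha^{-1/2}$. Let $G=\sum_t\pi_tG_t$ attain the upper concave envelope of $\nu\mapsto D(\nu\|G)-\Lambda\mathcal E(\sqrt{\nu/G})$ at $G$. The envelope is nonnegative there, so $\Lambda\sum_t\mathcal E(u_t)\le\log|\Omega|$.

A supporting hyperplane gives a function $h$ with
$$\operatorname{Ent}_G(u^2)\le\Lambda\mathcal E(u)+\mathbb E_G[hu^2]\quad\text{for all }u, \tag{6}$$
and with equality at $v_t=u_t/\sqrt{\pi_t}$. The first variation at $v_t$ in the direction $v_t\varphi^2$ vanishes:
$$\mathbb E_G[v_t^2\varphi^2\log v_t^2]=\Lambda\mathcal E(v_t,v_t\varphi^2)+\mathbb E_G[hv_t^2\varphi^2].$$
Subtracting this from (6) at $u=v_t\varphi$ gives
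$$\operatorname{Ent}_{G_t}(\varphi^2)\le\Lambda\mathcal E_t(\varphi),\qquad \mathcal E_t(\varphi):=\sum_{y,y'} w(y,y')v_t(y)v_t(y')(\varphi(y)-\varphi(y'))^2 .$$
By Cauchy–Schwarz, $\sum_t\pi_t\mathcal E_t\le\mathcal E$. Let $\mathcal L_t$ be spanned by the eigenfunctions of $\mathcal E_t$ with eigenvalues at most $b=\alpha^{3/4}n$. The distance bound follows.

Hypercontractivity gives $\|\varphi\|_q\le q^{\Lambda b/4}\|\varphi\|_2$ on $\mathcal L_t$. Apply this to $k(y,\cdot)$, where $k$ is the kernel of the projection on $\mathcal L_t$. It follows that $k(y,y)\le q^{\Lambda b/2}G_t(y)^{-2/q}$, and hence
$$\dim\mathcal L_t=\sum_yG_t(y)k(y,y)\le q^{\Lambda b/2}|\Omega|^{2/q}.$$
Take $q=\alpha^{-1/4}$. ∎

We can now bound codes whose output carries little information about the message.

**Lemma 7.** *There is $\eta_0=\eta_0(\gamma)\in(0,\frac18]$ with the following property. Let $E_1,\dots,E_M$ have potential at most $\beta\le Cn$, and outputs with pairwise overlaps at most $\eta_0$. If a uniform index $J$ satisfies $I(J;\tilde Y)\le\gamma^2n$, then $M\le\exp(e^{\beta+\omega n})$.*

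*Proof.* Since $\sigma(E_m)\le C\gamma^{5/4}n$,
$$I(J;A'|\tilde Y)\le I(J;A'|Y)+\mathbb E\sigma(E_J)\le C\gamma^{5/4}n .$$
Let $A^{[s]}$ be a further observation that reveals each letter with probability $s$. The derivative of $I(J;A^{[s]}|\tilde Y)$ in $s$ is $\sum_iI(J;X_i|\tilde Y,A^{[s]}_{-i})$. So for some $s\le\gamma$, with $B=(A,A^{[s]})$ and $\hat Y=(Y,B)$,
$$\sum_iI(J;X_i|\hat Y)\le C\gamma^{1/4}n. \tag{7}$$

Let $\bar E$ and $G$ be the laws of $X$ and $\hat Y$. Let $P_m$ be the law of $\hat Y$ given $J=m$, and put
$$\psi_m=\sqrt{P_m/G},\qquad\mathcal E(u)=\sum_i\mathbb E\operatorname{Var}\big(u(\hat Y)\,\big|\,X,B,Y_{-i}\big).$$
Let $\chi_{m,i}$ be the square root of the corresponding likelihood ratio of $(X_i,\hat Y)$. It does not depend on $Y_i$, so the $i$-th term of $\mathcal E(\psi_m)$ is at most $\mathbb E(\psi_m-\chi_{m,i})^2$. This is the mean squared Hellinger distance between the laws of $X_i$ given $(\hat Y,m)$ and given $\hat Y$, which is at most their mean divergence. By (7), the average of $\mathcal E(\psi_m)$ is at most $C\gamma^{1/4}n$.

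Apply Lemma 6 with $\alpha=\gamma^{1/4}$, generating $T$ from $\hat Y$ alone. Given $(X,B)$, the word $Y$ has a product law whose factors are rows of $W$. The log-Sobolev inequality for this product gives
$$I(T;Y|X)\le I(T;Y|X,B)=\sum_t\mathbb E\operatorname{Ent}(u_t^2|X,B)\le C\sum_t\mathcal E(u_t)\le\omega n .$$
Let $Y^\circ$ be a fresh output of $W$ for the input $X$. By Marton's transportation inequality, $Y$ and $Y^\circ$ can be coupled, given $(X,T)$, at expected distance $\omega n$. By (F3) and $H(B)\le\omega n$,
$$I(T;Y^\circ)\ge I(T;\hat Y)-\omega n,\qquad\text{while}\qquad I(T;X)\le I(T;\hat Y).$$
Now apply (5) to the decomposition of $\bar E$ by $T$, using $\Phi\ge0$, and then to its decomposition by $J$. This gives
$$I(T;\hat Y|J)\le I(T;\hat Y)\le\Phi(\bar E)+\omega n\le\beta+\omega n. \tag{8}$$

The law $P_{m,t}$ of $\hat Y$ given $(m,t)$ is proportional to $\psi_m^2G_t$, and $\Pr(t|m)=\pi_t\|\psi_m\|^2_{L^2(G_t)}$. Consider the laws $\varphi^2G_t$, where $\varphi$ runs through a $\gamma$-net of the unit sphere of $\mathcal L_t$. By Carathéodory's theorem, $T$ needs at most $|\Omega|+1$ values, so there are at most $\exp(e^{\omega n})$ such laws. By Lemma 6, they approximate $P_{J,T}$ within mean total variation $\omega$.

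For the pairs $(m,t)$ with error above $1/2$, which have probability $\omega$, use instead the cover of all laws in (F2). Let $P'_{m,t}$ be the normalized minimum of $P_{m,t}$ and its approximation. By (8) and (F3), the quantity $\mathbb E r_T+I(T;Y')$ of Lemma 5, with $\zeta=\gamma$, averages at most $\beta+\omega n$ over $m$.

By Markov's inequality and Lemma 5, a fraction $\gamma/C$ of the $P_m$ is $\eta'$-covered by $\exp(e^{\beta+\omega n})$ laws, with $\eta'=\eta'(\gamma)$. The same holds for their $\tilde Y$-marginals, and (F1) completes the proof. ∎

### C. Proof of Proposition 3

Let $\omega_0$ be the quantity $\omega$ of Lemma 7. For a large integer $k$, put $\zeta=\gamma/k$, $l_j=\lfloor jn/k\rfloor$ and $\varepsilon_j=\omega_0+6j\zeta$. We prove two statements about inputs of length $l_j$, for $j\le k$.

- **(A$_j$)** For every $\beta\ge0$, the outputs of contracting laws with $\Psi\le\beta$ are $\eta_0$-covered by $\exp(e^{\beta+\varepsilon_jn})$ laws.
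- **(B$_j$)** For $0\le\beta\le Cn$, the outputs of mixtures with $\mathbb E\Psi(E_T)+I(T;\tilde Y)\le\beta$ are $\eta_1$-covered by $\exp(e^{\beta+(\varepsilon_j+5\zeta)n})$ laws. Here $\eta_1>0$ does not depend on $n$.

Statement (A$_0$) is trivial. By (F2), so is every (A$_j$) for $\beta\ge Cn$.

*(A$_j$) implies (B$_j$).* By Lemma 4.2, we may assume that the $E_t$ are contracting. Let $P'_t$ be the normalized minimum of the output $P_t$ and a law that covers it in (A$_j$). Since $D(P'_t\|P_t)\le\log(1/\eta_0)$, Lemma 4.3 and (F3) give $I(T;Y')\le I(T;\tilde Y)+o(n)$. Apply Lemma 5, with $r_t$ equal to $\Psi(E_t)+\varepsilon_jn$ rounded up to a multiple of $\zeta n$.

*(B$_j$) implies (A$_{j+1}$).* Let $E$ be contracting, with length $l_{j+1}$, output $P$ and $\Psi(E)\le\beta\le Cn$. Condition on the last $l_{j+1}-l_j$ letters of $\tilde Y$. By Lemma 4.1 and Markov's inequality, some value of probability at least $e^{-Cn/k}$ leaves an input of potential at most $\beta+1$. Its output is covered by a law $G$ from (B$_j$). So $P$ has overlap at least $e^{-Cn/k}$ with the product $G'$ of $G$ and the uniform law on the last letters.

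Group the inputs $E$ according to $G'$. The normalized minimum $P'$ of $P$ and $G'$ has divergence at most $Cn/k$ from both. By Lemma 4.3 and (F3), every finite subfamily of a group satisfies
$$I(J;\tilde Y)\le Cn/k+Cn(k\theta)^{-1/4}\le\gamma^2n,$$
once $k$ is large in terms of $\gamma$.

In each group, take a maximal subfamily with pairwise overlaps at most $\eta_0$. It $\eta_0$-covers the group, and by Lemma 7 it has at most $\exp(e^{\beta+\omega_0n})$ members. Multiplying by the number of groups gives (A$_{j+1}$).

*Application to a code.* Let $E$ be an encoding distribution. Then $H(Z)\ge nH(\bar PV)-\delta$, so (2) and (4) give $\Phi(E)\le n(\mathsf C^*+2\varepsilon+\omega)$. Let $T_j$ consist of $j$ further independent observations of the same kind as $A$. By the chain rule,
$$\sum_{j\ge0}I(A;A'|Y,T_j)\le I(X;A')\le C\gamma n .$$
So for some $j\le\gamma^{-1/2}$, the variable $T=T_j$ has $\mathbb E\sigma(E_T)\le C\gamma^{3/2}n$ and $I(T;X)\le C\gamma^{1/2}n$. By (5),
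$$\mathbb E\Psi(E_T)+I(T;\tilde Y)\le n(\mathsf C^*+2\varepsilon+\omega).$$
If $\lambda_1+\lambda_2\le\eta_1^2/2$, then (B$_k$) and (F1) bound the rate by $\mathsf C^*+2\varepsilon+\omega$. Let $\gamma\to0$, and then $\varepsilon\to0$. ∎

## VI. Proof of Theorem 1

### A. Growth of the surplus

We first exclude growth rates between $t$ and $t\log(1/t)$. For this we use Miller's theorem [20] that the real field with all real power functions is polynomially bounded. That is, every function of one variable that is first-order definable in it is bounded by some $x^N$ for large $x$.

**Lemma 8.** *Exactly one of the following holds.*

1. *$S(t)\ge at\log(1/t)$ for small $t$, so that $\kappa=\infty$.*
2. *All $P\in\mathcal P_0$ have the same output $Q_Y$, every $W(\cdot|x)\ll Q_Y$, and $f\le\Lambda c$ for some $\Lambda\ge0$.*

*In the second case $\kappa<\infty$, and $\kappa=0$ if and only if $f\le0$.*

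*Proof.* Suppose that 1) fails. Then $S(0)=0$. This forces a common output $Q_Y$, since a $U$ that chooses between two members of $\mathcal P_0$ has $I(U;Z)=0$. Fix $P\in\mathcal P_0$ with support $\mathcal X_0$.

If $W(\cdot|x)\not\ll Q_Y$, let $U$ choose $x$ with probability $t/2$, and $P$ otherwise. Then $I(U;Y)\ge at\log(1/t)$ and $I(U;Z)\le Ct$, which gives 1). So $f$ is finite and continuous, and
$$I(U;Y)-I(U;Z)=\mathbb Ef(P_{X|U})-f(P_X),\qquad|f(\nu)|\le C\operatorname{dist}_1(\nu,\mathcal P_0)^2. \tag{9}$$

Suppose that $m(\Lambda):=\max_\nu[f(\nu)-\Lambda c(\nu)]$ is positive for all $\Lambda$. Consider the equations
$$\prod_y\Big(\frac{\nu W(y)}{Q_Y(y)}\Big)^{W(y|x)}=b\,(e^{\Lambda})^{c(x)}\prod_z\Big(\frac{\nu V(z)}{Q_Z(z)}\Big)^{V(z|x)},\qquad x\in\operatorname{supp}\nu,$$
where $c(x)\in\{0,1\}$ and factors with exponent zero are omitted. They are the first-order conditions on the support of $\nu$, so a maximizer solves them for some $b$. Averaging their logarithms over $\nu$ shows that every solution has $\log b=f(\nu)-\Lambda c(\nu)$.

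Thus $e^{m(\Lambda)}$ is the largest $b$ for which a solution exists. As a function of $e^\Lambda$, it is definable with power functions alone. Miller's theorem, applied to $1/(e^{m(\Lambda)}-1)$, gives $m(\Lambda)\ge e^{-N\Lambda}$ for some $N>0$ and all large $\Lambda$.

Take $\Lambda=\log(1/t)/(4N)$ and a maximizer $\nu=(1-\alpha)\nu_0+\alpha\nu_1$, where $\alpha=c(\nu)$ and $\nu_0$ is supported on $\mathcal X_0$. Put
$$p=\frac{t}{2\alpha+e^{-N\Lambda}/\Lambda}\le\Lambda t^{3/4}.$$
Let $U$ choose $\nu$ with probability $p$, and $(P-p\nu_0)/(1-p)$ otherwise. Then $\|P_X-P\|_1\le2p\alpha\le t$. By (9),
$$S(t)\ge p(\Lambda\alpha+e^{-N\Lambda})-Cp^2\ge t\Lambda/2-o(t).$$
This is 1), a contradiction. Hence 2) holds.

Under 2), equations (1) and (9) give $S(t)=O(t)$, and $S(t)=O(t^2)$ if $f\le0$. If $f(\nu)>0$, choosing $\nu$ with probability $t/2$ and $P$ otherwise shows that $\kappa\ge f(\nu)/2$. ∎

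### B. Achievability

We combine the tags of [2] with a resolvability bound of Hayashi's type [21]. The codebook size is adapted to the type of the codeword, which removes the fluctuations that depend on $U$ alone.

**Lemma 9.** *Let $P_{UX}$ depend on $n$, with fixed alphabets and $nD(P_Z\|Q_Z)\le\delta/8$. Put $d(u)=D(P_{Z|u}\|P_Z)$ and*
$$g=n[I(U;Y)-I(U;Z)],\qquad v=n\operatorname{Var}[\imath(U;Y)-d(U)]+n\operatorname{Var}[\imath(U;Z)-d(U)].$$
*Suppose that $h=o(n)$ satisfies $0<h\le g/2$, $\log n=o(h)$ and $v\log n=o(h^2)$. Then for all $\lambda_1,\lambda_2>0$ and $0<R<\liminf I(U;Y)$, there are $(M,n|\lambda_1,\lambda_2,\delta)$ ESID codes of rate at least $R$ for all large $n$.*

*Proof.* Let $p_\tau$ be the probability of the type $\tau$ under $P_U^n$, and put $N_\tau=\lceil\exp(n\mathbb E_\tau d+g-h)\rceil$. For each type, fill an array of $N_\tau$ rows and $q$ columns with independent uniform words of that type, where $q$ is a large constant.

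A message is a map $\phi$ from the set of all rows to the columns. Alice draws $\tau\sim p$ and a uniform row of its array. She passes the word in the column given by $\phi$ through $P_{X|U}^n$. Bob looks for the unique entry whose word has information density at least $\log(N_\tau/p_\tau)+h/4$ with his output. He accepts $\phi'$ if this entry lies on the graph of $\phi'$.

Fix $\phi$ and average over the arrays. Types with $p_\tau<e^{-h/4}$ have total probability $o(1)$. So by Chebyshev's inequality, the sent word misses the threshold with probability $O(v/h^2)+o(1)$. Any other word of type $\tau$ passes with probability at most $e^{-h/4}/N_\tau$. The decoding error therefore tends to zero.

Let $P_\phi$ be Willie's output, and put $\xi=\sum_i[\imath(U_i;Z_i)-d(U_i)]$ for i.i.d. letters. The summands are centred, and bounded above because $P_Z\ge Q_Z/2$. We apply Jensen's inequality to the words that were not sent, and then Bernstein's moment bound. For $0<s\le1$,
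$$\mathbb E D(P_\phi\|P_Z^n)\le\mathbb E\log(1+e^{\xi-h})\le s^{-1}\mathbb E e^{s(\xi-h)}\le s^{-1}e^{Cs^2v-sh}.$$
With $s=2(\log n)/h$, this tends to zero. As $\mathbb EP_\phi=P_Z^n$, we get $\mathbb ED(P_\phi\|Q_Z^n)\le\delta/8+o(1)$. Hence for some arrays, at least half of all maps $\phi$ have divergence at most $\delta$ and decoding error $o(1)$.

Take $r$ with $R<r<\liminf I(U;Y)$. By the law of large numbers, the rows with $p_\tau/N_\tau>e^{-nr}$ have total weight $o(1)$. By Hoeffding's inequality, the fraction of maps that agree with a given one on remaining rows of weight at least $2/q$ is at most $\exp(-2e^{nr}/q^2)$. Greedy selection therefore gives $\frac12\exp(2e^{nr}/q^2)$ messages, with error of the second kind at most $2/q+o(1)$. ∎

We apply the lemma with $t=a\sqrt{\delta/n}$, where $a$ is small.

*Infinite slope.* With probability $1-\varepsilon$, use an optimizer of $\mathsf C^*$, and with probability $\varepsilon$ an optimizer of $S(t)$. Include this choice in $U$. It contributes $O(t^2)$ to $I(U;Z)$, so Lemma 8 gives
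$$I(U;Y)\ge(1-\varepsilon)\mathsf C^*,\qquad g\ge\varepsilon nS(t)-O(1)\ge a\sqrt n\log n. \tag{10}$$
Information densities on fixed alphabets have bounded variance, so $v=O(n)$. Take $h=\sqrt n(\log n)^{3/4}$, and let $\varepsilon\to0$. With Proposition 3, this proves part 1 of Theorem 1.

*Finite positive slope.* By Lemma 8, there is $\nu$ with $f(\nu)>0$. Add to a flat $U$ one more value, of probability $t$, that chooses $\nu$. For the old values, $f(P_{X|u})=0$, and both information densities equal $d(u)+O(t)$. By (9),
$$g=ntf(\nu)-O(1),\qquad v=O(nt). \tag{11}$$
So $h=n^{1/3}$ is admissible, and $\mathsf C_{\rm ESID}\ge\mathsf C_{\rm flat}$.

For $X\sim P\in\mathcal P_0$, the variable $K$ is a function of $X$ and of $Y$. Since $S(0)=0$, we have $I(K;Z)\ge I(K;Y)=H(K)$, so it is also a function of $Z$. Thus $U=K$ is flat, and $\mathsf C_{\rm flat}\ge H(K)$.

### C. Converse for finite slope

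Let $\kappa<\infty$, and let $E$ be an encoding distribution. Replace Willie's outputs by Bob's, one position at a time, as in the Csiszár sum identity [12]. With $\nu_i=P_{X_i|Y^{i-1}Z_{i+1}^n}$, Lemma 8 and (2) give
$$D(EW^n\|Q_Y^n)-D(EV^n\|Q_Z^n)=\sum_i\mathbb Ef(\nu_i)\le\Lambda c(E)\le C\sqrt{n\delta}. \tag{12}$$
If $\kappa=0$, the sum is nonpositive. Any two of Bob's outputs then have overlap at least $1-\sqrt{2\delta}$, so $M=1$ for small $\lambda_1,\lambda_2,\delta$. This proves part 3.

For part 2, we show that the other outputs say little about $Y_i$ beyond its component. Let $\rho_W(p)$ be the squared Euclidean distance from $\sqrt p$ to the span of the vectors $\sqrt{Q_Y(\cdot|k)}$, where $k$ ranges over the components:
$$\rho_W(p)=1-\sum_k\Big(\sum_{y\in k}\sqrt{p(y)Q_Y(y|k)}\Big)^2 .$$
This function is convex. It vanishes exactly when $p/Q_Y$ is constant on components. Define $\rho_V$ in the same way.

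**Lemma 10.** *Let $\kappa<\infty$, and let $W$ be linked. If an input law $E$ of length $l\le n$ satisfies $D(EW^l\|Q_Y^l)+c(E)\le\varepsilon\sqrt n$, then*
$$\sum_i\mathbb E\rho_W(P_{Y_i|Y_{-i}})\le C\varepsilon^{1/4}n .$$
*The corresponding statement holds for $V$ if $V$ is linked.*

*Proof.* We may assume $0<\varepsilon\le1$. Let $\Gamma$ generate the Markov chain that jumps from $y$ to $y'\neq y$ at rate one whenever $\mathcal X_y\subseteq\mathcal X_{y'}$. Run it for time $\theta$ in each position. This turns $P=EW^l$ into $P_\theta$, and $Q_Y$ into $Q_\theta$.

For $x\in\mathcal X_0$, the chain never leaves the support of $W(\cdot|x)$, so it changes this row by $O(\theta^2)$ in divergence. Every other row changes by $O(\theta)$ in total variation. Thus, for $\theta\le\sqrt{\varepsilon/n}$,
$$\|P-P_\theta\|_1\le C\theta\sqrt n+C\theta c(E)\le C\sqrt\varepsilon. \tag{13}$$

Put
$$q_\theta(p)=\sum_{y\to y'}Q_\theta(y)\Big(\sqrt{p(y)/Q_\theta(y)}-\sqrt{p(y')/Q_\theta(y')}\Big)^2.$$
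Differentiating, and using $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$, gives
$$-\frac{d}{d\theta}D(P_\theta\|Q_\theta^l)\ge\sum_i\mathbb E_{P_\theta}\,q_\theta\big(P_\theta(\cdot|Y_{-i})\big). \tag{14}$$
So the right side is at most $\sqrt\varepsilon\,n$ for some $\theta\le\sqrt{\varepsilon/n}$.

Each summand is a bounded quadratic form in $\sqrt{P_\theta}$, whose matrix is smooth in $\theta$. By (13), the sum at $\theta=0$ is at most $C\varepsilon^{1/4}n$. Since $W$ is linked, $q_0$ and $\rho_W$ have the same kernel as quadratic forms in $\sqrt p$. Hence $\rho_W\le Cq_0$. ∎

**Lemma 11.** *Let $\kappa<\infty$, and let $W$ or $V$ be linked. For every $\alpha>0$ and sufficiently small $\delta$, every encoding distribution satisfies $\sum_i\mathbb E\rho_W(P_{Y_i|Y_{-i}})\le\alpha n$.*

*Proof.* If $W$ is linked, combine (2), (12) and Lemma 10. So let $V$ be linked, and let $\Gamma$ be its generator from the preceding proof.

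*Step 1: a better channel for Willie.* For a small constant $\theta_0>0$, put $V^+(\cdot|x)=V(\cdot|x)e^{-\theta_0\Gamma}$ for $x\in\mathcal X_0$. This is a law with the same support as $V(\cdot|x)$. Keep the other rows of $V$. Put $Q^+=Q_Ze^{-\theta_0\Gamma}$ and
$$f^+(\nu)=D(\nu V^+\|Q^+)-D(\nu V\|Q_Z).$$
For $\nu$ supported on $\mathcal X_0$, we have $f(\nu)\le0\le f^+(\nu)$. Moreover, $f^+(\nu)=0$ if and only if $\rho_V(\nu V)=0$. This follows from (14), and from the fact that $\Gamma$ acts within components.

We claim that $f^+(\nu)=f(\nu)$ implies $\rho_W(\nu W)=0$ for such $\nu$. Both quantities then vanish, so $\nu V/Q_Z$ is constant on the components of $V$. Take $P\in\mathcal P_0$ with support $\mathcal X_0$, and let $\nu'$ be $P$ reweighted by these constants. Then $\nu'V=\nu V$. Also $\nu'W=\nu W$, because $P+s(\nu-\nu')\in\mathcal P_0$ for small $s$. Consequently,
$$D(\nu'W\|PW)=D(\nu'V\|Q_Z)=D(\nu'\|P).$$
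Equality in data processing means that $\nu'(x)/P(x)=\nu W(y)/Q_Y(y)$ for all $x\in\mathcal X_y$. This proves the claim.

*Step 2: a few better outputs add little divergence.* Let $\varepsilon<1/2$ and $\delta\le\varepsilon^{2\lceil1/\varepsilon\rceil+2}$. Write $\omega$ for quantities that tend to zero with $\varepsilon$. Consider the densities $s=\varepsilon^j/\sqrt n$ with $1\le j\le\lceil1/\varepsilon\rceil$. They satisfy $\sqrt{n\delta}\le\varepsilon sn$.

Let $\mathcal S$ contain each position independently with probability $s'\le s$, and let $Z^+$ be an output of $V^+$. Let $\Delta(s')$ be the mean divergence of $(Z^+_{\mathcal S},Z_{-\mathcal S})$ from the corresponding product of $Q^+$ and $Q_Z$. Then $\Delta'(s')=\sum_i\mathbb Ef^+(\nu_i)$, where $\nu_i$ is the law of $X_i$ given the observations in the other positions. In particular, $\Delta(s')\le C\varepsilon\sqrt n$.

Apply Lemma 10 conditionally on $(\mathcal S,Z^+_{\mathcal S})$. By Jensen's inequality, $\sum_i\mathbb E\rho_V(\nu_iV)\le\omega n$. Since $\sum_i\mathbb Ec(\nu_i)=o(n)$, Step 1 and compactness give $\Delta'(s')\le\omega n$. Thus $\Delta(s)\le\omega sn$. Telescoping as in (12), we find that $(Z^+_{\mathcal S},Y_{-\mathcal S})$, at density $s$, also has mean divergence at most $\omega sn$ from its product reference.

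*Step 3: transfer to Bob.* Let $A^{[s]}$ reveal each input letter with probability $s$. The function
$$e(s)=\frac1n\sum_iH(X_i|Y_{-i},A^{[s]}_{-i})$$
is bounded and nonincreasing. The intervals $[\varepsilon s,2s]$ for our densities cover each point at most twice. So one density has $e(\varepsilon s)-e(2s)\le C\varepsilon$. For this $s$, put $A=A^{[\varepsilon s]}$ and $\nu_i=P_{X_i|Y_{-i}A}$.

Take $Y$ and $Z^+$ conditionally independent given $X$. For each set $\mathcal S$,
$$\begin{aligned}
&H(Y_{\mathcal S}|Y_{-\mathcal S},A)-H(Z^+_{\mathcal S}|Y_{-\mathcal S},A)\\
&\quad=H(Y_{\mathcal S}|Z^+_{\mathcal S},Y_{-\mathcal S},A)-H(Z^+_{\mathcal S}|Y,A)\\
&\quad\ge\sum_{i\in\mathcal S}\big[H(Y_i|Z_i^+,Y_{-i},A,X_{\mathcal S\setminus i})-H(Z_i^+|Y,A)\big]\\
&\quad\ge\sum_{i\in\mathcal S}\big[H(Y_i|Y_{-i},A)-H(Z_i^+|Y_{-i},A)-I(X_i;X_{\mathcal S\setminus i}|Y_{-i},A)\big].
\end{aligned}$$
Add the cross-entropy terms of the references, and average over $\mathcal S$ at density $s$. Given $A$, the divergence of $(Z^+_{\mathcal S},Y_{-\mathcal S})$ then exceeds that of $Y$ by at least
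$$s\sum_i\mathbb E(f^+-f)(\nu_i)-C\varepsilon sn .$$
The former divergence is at most $\omega sn+I(A;X)\le\omega sn$, by Step 2, and the latter is nonnegative. Hence $\sum_i\mathbb E(f^+-f)(\nu_i)\le\omega n$.

By Step 1, (2) and compactness, $\sum_i\mathbb E\rho_W(\nu_iW)\le\omega n$. Convexity of $\rho_W$ removes the conditioning on $A$. ∎

It remains to count the messages. Extend the vectors $\sqrt{Q_Y(\cdot|k)}$ to an orthonormal basis of $\mathbb R^{\mathcal Y}$ in which every vector is supported on one component. The squared coefficients of $\sqrt{E_mW^n}$ in the product basis form a law on words of basis vectors. Let $B^n$ be such a word for a uniform message.

The component of $B_i$ has the same law as the component of $Y_i$. The probability that $B_i$ is one of the added vectors is the mean of $\rho_W(P_{Y_i|Y_{-i},m})$. By (2) and Lemma 11, for any $\varepsilon\in(0,1)$ and sufficiently small $\delta$,
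$$H(B^n)\le n(H(K)+\varepsilon).$$

By Markov's inequality, some $e^{n(H(K)+2\varepsilon)}$ words carry probability at least $a\varepsilon$. For a fraction $a\varepsilon/2$ of the messages, $\sqrt{E_mW^n}$ therefore has squared projection at least $a\varepsilon/2$ on their span. By (F2) and (F1), the rate is at most $H(K)+3\varepsilon$ once $\lambda_1+\lambda_2$ is small. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## VII. Conclusion

The prefix-channel rate $\mathsf C^*$ is an upper bound on the ESID capacity of every DMWC with an i.i.d. default distribution. It is the capacity whenever the secrecy surplus has infinite slope, even if effectively secret transmission has rate zero. For zero slope, the capacity vanishes. For finite positive slope, it equals $H(K)$ if either marginal channel is linked, and Section IV shows that this value can lie strictly between $0$ and $\mathsf C^*$.

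One case is not settled. If $0<\kappa<\infty$ and neither marginal channel is linked, we prove only $\mathsf C_{\rm flat}\le\mathsf C_{\rm ESID}\le\mathsf C^*$. In such channels, some noise, like that of the noisy typewriter, may cause no fluctuations. The undetectable noise used in Lemma 10 then no longer mixes each component, so a different argument is needed.
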